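# Learning models on rooted regular trees with many technologies: single-peaked rankings and a discontinuous phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning model of Podder and Sarkar, each agent on the rooted $m$-ary tree adopts whichever of two technologies has just produced more successes among its children, and the worse technology can stay ahead for ever. We allow $k\geqslant3$ technologies and ask in which orders of popularity they can end up. Suppose that the success probabilities are distinct and lie in $(0,1)$. For every $m\geqslant2$ and every i.i.d. initial assignment, we show that the ranking is eventually constant and *single-peaked*: the technologies behind the best one stand in their order of merit, and those ahead of it stand in exactly the reverse order. All $2^{k-1}$ such rankings occur when $m$ is sufficiently large, and also when $m\geqslant3$ and the success probabilities are sufficiently close to $1$. The main tool is a convexity inequality for the most frequent cell of a multinomial sample. When $m\geqslant3$ and all success probabilities equal $p\in(0,1)$, the same inequality yields convergence from every i.i.d. start. In that case we also characterize the ergodicity threshold and show that, unlike for two technologies, the phase transition is discontinuous.

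## 1. Introduction

### 1.1. An overview of the question

Let $\mathbb T_m$ be the rooted tree in which every vertex has $m\geqslant2$ children. Podder and Sarkar [13] place an agent at each vertex. At each time-step, every agent tries out one of two technologies and then adopts the one that gave more successes among its children. They find that the population can be permanently mistaken. When $m=3$, a technology with success probability at least $\sqrt3-1$ can keep its majority against one that never fails.

With two technologies there is only one mistake to make. With $k$ technologies there are $k!$ orders of popularity, and we ask: *which of them can the population maintain for ever?* Since popularity reinforces itself, one might expect that suitable head starts could preserve any order. In fact at most $2^{k-1}$ orders can survive, and they are described by a condition that does not involve $m$.

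### 1.2. The absolute majority policy with $k$ technologies

Technology $i\in[k]=\{1,\dots,k\}$ has success probability $p_i$. Let $C_t(v)\in[k]$ be the technology used at vertex $v$ at time $t\in\mathbb N_0$. Given the past, the agents perform independent experiments, the one at $v$ succeeding with probability $p_{C_t(v)}$. For $N\in\mathbb N_0^k$, set
$$T(N)=\{i: N_i=\max_jN_j\},\qquad w_i(N)=\frac{\mathbf 1_{i\in T(N)}}{|T(N)|}.$$
If $N_j$ children of $v$ succeeded with technology $j$ at time $t$, for each $j$, then $C_{t+1}(v)=i$ with probability $w_i(N)$, independently over $v$. In particular, all $k$ technologies tie when no child succeeds. For $k=2$ this is the policy of [13].

Unless stated otherwise, the $C_0(v)$ are i.i.d. with law $\pi_0$, a point of the simplex $\Delta$ of probability vectors on $[k]$. We write $\nu_t$ for the joint law of the $C_t(v)$.

### 1.3. Main results

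Let $a=(a_1,\dots,a_k)$ have non-negative entries, with $a_0:=1-\sum_{i\in[k]}a_i\geqslant0$. Define the polynomials
$$G_i(a)=\mathbf E\,[w_i(N_1,\dots,N_k)],\qquad (N_0,\dots,N_k)\sim\text{Multinomial}(m;a_0,\dots,a_k),$$
and the map $g:\Delta\to\Delta$ given by $g(x)=G(p_1x_1,\dots,p_kx_k)$. The first theorem holds for all parameters. Its third part is the key to the paper.

**Theorem 1.1.** *Let $m,k\geqslant2$ and $p_1,\dots,p_k\in[0,1]$.*

1. *For each $t$, the $C_t(v)$ are i.i.d. with a law $\pi_t$, and $\pi_{t+1}=g(\pi_t)$.*
2. *The difference $G_i(a)-G_j(a)$ is positive, zero or negative according as $a_i-a_j$ is.*
3. *If $a_i>a_j>a_l$, then*
$$\frac{G_i(a)-G_j(a)}{a_i-a_j}\ \geqslant\ \frac{G_j(a)-G_l(a)}{a_j-a_l},\tag{1.1}$$
*with strict inequality when $m\geqslant3$.*

A vector $x\in\Delta$ has *ranking* $(i_1,\dots,i_k)$ if $x_{i_1}>\dots>x_{i_k}$. We call the ranking *single-peaked* if, for some $r\in[k]$,
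$$p_{i_1}<p_{i_2}<\dots<p_{i_r}>p_{i_{r+1}}>\dots>p_{i_k}.$$
For distinct $p_i$, such a ranking is determined by the set of technologies ahead of the best one, so there are $2^{k-1}$ of them.

**Theorem 1.2.** *Let $m\geqslant2$ and $k\geqslant3$, and let $p_1,\dots,p_k\in(0,1)$ be distinct. For every $\pi_0\in\Delta$, there is a single-peaked ranking that is the ranking of $\pi_t$ for all sufficiently large $t$.*

*Moreover, let $\delta=\min_{i\ne j}|p_i-p_j|$ and $\varepsilon=(1-\max_ip_i)^m/k$. Whatever $\pi_0$ is, there are at most $2k^3\delta^{-1}\log(1/(\delta\varepsilon))$ times $t\geqslant1$ at which $\pi_t$ fails to have a single-peaked ranking.*

Two consequences are immediate. The worst technology finishes either first or last. And if the best technology is ever the most popular, it stays so by Theorem 1.1(2), and the population then learns the *entire* order of merit, whatever head starts the other technologies have over one another.

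The next result shows that no further ranking can be excluded in general.

**Theorem 1.3.** *Let $k\geqslant3$, and let $p_1,\dots,p_k\in(0,1)$ be distinct. Every single-peaked ranking is the ranking of a fixed point of $g$ in each of the following regimes:*

1. *$m\geqslant m_0$, where $m_0$ depends on $p_1,\dots,p_k$;*
2. *$m\geqslant3$ and $\min_ip_i>p_0$, where $p_0<1$ depends on $m$ and $k$.*

*In the second regime, the $k$ single-peaked rankings in which the best technology is first or second are rankings of attracting fixed points.*

Theorem 1.2 concerns the ranking only: we do not prove that $\pi_t$ itself converges for distinct $p_i$. We also leave open whether two or more technologies can stay ahead of the best one for a set of $\pi_0$ of positive Lebesgue measure. We conjecture that they cannot.

For equally good technologies we do obtain convergence. Let $\bar x$ be the uniform vector in $\Delta$. For a non-empty $L\subsetneq[k]$ and $u\in[0,1]$, let
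$$x^L(u)=(1-u)\bar x+u\,\mathbf 1_L/|L|.$$

**Theorem 1.4.** *Let $m,k\geqslant3$ and $p_1=\dots=p_k=p\in(0,1)$. There are thresholds $0<p_*<p^*<1$, depending on $m$ and $k$, such that the following hold.*

1. *For every $p$ and $\pi_0$, the sequence $\pi_t$ converges. If $\pi_0\ne\bar x$ and $L$ is the set on which $\pi_0$ is maximal, then the limit is $x^L(u)$ for some $u\in[0,1)$.*
2. *If $p<p_*$, then $\nu_t$ converges to the uniform product measure from every initial law, i.i.d. or not.*
3. *There is $u_*=u_*(m,k)>0$ such that, if $p\geqslant p_*$ and all agents start with technology $i$, then $\pi_t\to x^{\{i\}}(u)$ for some $u\geqslant u_*$.*
4. *If $p<p^*$, then $\bar x$ is an attracting fixed point. If $p>p^*$, then $\pi_t\to\bar x$ only when $\pi_0=\bar x$.*

Thus the limit jumps at $p_*$, and for $p\in[p_*,p^*)$ a monopoly is remembered while a small lead is forgotten. For $k=2$, the results of [13] give a single threshold, at which the fixed point is still unique. The thresholds $p_*$ and $p^*$ are characterized in (5.1), and computed for $m=3$ in §5.4.

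### 1.4. Motivation and a brief discussion of relevant literature

Lock-in of an inferior technology under increasing returns goes back to Arthur [2], and learning from a sample of other agents' outcomes was studied by Ellison and Fudenberg [8]. What popularity reveals about quality has been considered in other models. Ban and Linial [3] give conditions under which a larger market share is evidence of higher quality. Analytis, Gelastopoulos and Stojic [1] characterize the possible limits of processes whose increments depend only on the current ranking. In our model the update depends on the shares themselves, and the obstruction in Theorem 1.2 involves three technologies at a time.

When $a_0=0$, the map $G$ describes the classical procedure for selecting the most probable multinomial cell [5]. It is also the mean update of the plurality dynamics studied in distributed computing [4]. The closest result to (1.1) that we know is the two-cell inequality
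$$a_jG_i(a)\geqslant a_iG_j(a)\qquad\text{for } a_i\geqslant a_j \text{ and } a_0=0.$$
It is proved by D'Archivio, Giakkoupis, Giroire and Natale [7, Lemma 3] and, when $a_i$ is maximal, by d'Amore, Rybicki, Shimizu, Shiraga and Vacus [6]. One recovers it from (1.1) by adjoining a cell of probability zero. The proof in [7] offsets each tie against a neighbouring count vector. The last step of our proof makes an analogous pairing among determinants. Monotonicity of the leader's winning probability in the sample size, which also follows from (4.2) below, appears in [6, 7].

Our model is a probabilistic automaton on a tree. Kimura, Ruszel and Spitoni [10] give ergodicity criteria for such automata with two states and at most three children. The discontinuity in Theorem 1.4 is what one would expect from the Curie–Weiss–Potts model [9] and from the mean-field analysis of a multi-state majority-vote model in [11]. Our proof of convergence uses (1.1) in place of a free energy.

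### 1.5. Organization of this paper

Theorem 1.1 is proved in §2. Theorem 1.2 is proved in §3, which also treats two boundary cases. Theorems 1.3 and 1.4 are proved in §4 and §5. Throughout, $e_i$ is the $i$-th unit vector.

## 2. Proof of Theorem 1.1

### 2.1. Proof of parts (1) and (2)

Part (1) follows by induction, as in [13]. Distinct vertices have disjoint sets of children, so independence is preserved. Each child is a successful user of $i$ with probability $p_i\pi_t(i)$, which gives the recursion.

In part (2), the case $a_i=a_j$ follows from symmetry. Let $a_i>a_j$. Write $P(N)$ for the multinomial probability of $N$, and $N'$ for $N$ with coordinates $i$ and $j$ exchanged. Then
$$G_i(a)-G_j(a)=\sum_{N:\,N_i>N_j}w_i(N)\{P(N)-P(N')\}.$$
Every term is non-negative, and the term with $N_i=m$ equals $a_i^m-a_j^m>0$.

### 2.2. Proof of part (3)

Relabel so that $(i,j,l)=(1,2,3)$, and put $y_r=a_r/(a_1+a_2+a_3)$ for $r=1,2,3$. Then $y_1>y_2>y_3\geqslant0$, and (1.1) is equivalent to
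$$Q:=(y_2-y_3)G_1(a)+(y_3-y_1)G_2(a)+(y_1-y_2)G_3(a)\geqslant0.$$
We condition on the other cells, expand in determinants, and derive a recursion in the sample size. We then show that the negative terms of the recursion are dominated by positive ones.

**Step 1: conditioning.** Condition on $N_0,N_4,\dots,N_k$. The vector $(N_1,N_2,N_3)$ is then Multinomial$(n;y_1,y_2,y_3)$ for some $n$. For any $N\in\mathbb N_0^3$, let $W_r(N)$ be the value of $w_r$ when $N$ is completed by the conditioned values of $N_4,\dots,N_k$.

If $N_1=\alpha>\max\{N_2,N_3\}$, then $W_1(N)$ depends only on $\alpha$, and we call it $\omega(\alpha)$. For $k=3$ we have $\omega\equiv1$. For $k>3$, let the maximum of $N_4,\dots,N_k$ be $\rho$, attained $\tau$ times. Then $\omega(\alpha)$ is $0$, $1/(1+\tau)$ or $1$ according as $\alpha<\rho$, $\alpha=\rho$ or $\alpha>\rho$. In all cases $\omega$ is non-negative and non-decreasing, and
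$$W_2(\beta,\beta,\gamma)\leqslant\tfrac12\,\omega(\beta+1)\qquad\text{for }\beta>\gamma.\tag{2.1}$$
Indeed, the left side is at most $1/2$, and if it is positive then $\omega(\beta+1)=1$.

The quantity $Q$ is the average, over the conditioning, of $n!\,P_n(y)$, where
$$P_n(y)=\sum_{N_1+N_2+N_3=n}\frac{y^N}{N!}\big\{(y_2-y_3)W_1(N)+(y_3-y_1)W_2(N)+(y_1-y_2)W_3(N)\big\}.$$
Here $y^N=\prod_ry_r^{N_r}$ and $N!=\prod_rN_r!$.

**Step 2: expansion in determinants.** Let $\Lambda_n$ be the set of integer triples $M=(\alpha,\beta,\gamma)$ with $\alpha>\beta>\gamma\geqslant0$ and sum $n$. Put
$$A(M)=\det\big(y_r^{M_s}\big)_{r,s=1}^3.$$
For $M\in\Lambda_n$, this is $(y_1-y_2)(y_1-y_3)(y_2-y_3)$ times a Schur polynomial, which has non-negative coefficients [12, Chapter I]. Hence $A(M)\geqslant0$.

As a polynomial in three free variables, $P_n$ is antisymmetric and homogeneous of degree $n+1$. Therefore
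$$P_n=\sum_{M\in\Lambda_{n+1}}c(M)\frac{A(M)}{M!},$$
where $c(M)/M!$ is the coefficient of $y^M$ in $P_n$. Explicitly,
$$c(M)=\alpha\,(W_3-W_2)(M-e_1)+\beta\,(W_1-W_3)(M-e_2)+\gamma\,(W_2-W_1)(M-e_3),$$
the last term being absent if $\gamma=0$.

In $M-e_2$ and $M-e_3$, the first coordinate is strictly the largest. In $M-e_1$, the third coordinate is not maximal, and the second is maximal only if $\alpha=\beta+1$. By (2.1),
$$c(M)=(\beta-\gamma)\,\omega(\alpha)-\alpha W_2(M-e_1)\ \geqslant\ \kappa(M):=\omega(\alpha)\Big\{\beta-\gamma-\frac\alpha2\mathbf 1_{\alpha=\beta+1}\Big\}.$$
It follows that
$$P_n(y)\geqslant F_n:=\sum_{M\in\Lambda_{n+1}}\kappa(M)\frac{A(M)}{M!}.$$
Some $\kappa(M)$ may be negative. We shall show that, with $\omega$ and $y$ held fixed,
$$(n+1)F_{n+1}\geqslant F_n\qquad\text{for every }n\geqslant0.\tag{2.2}$$

**Step 3: the recursion.** Expanding the determinant gives
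$$A(M)=(y_1+y_2+y_3)A(M)=\sum_{s=1}^3A(M+e_s),$$
and $A$ vanishes when two exponents coincide. Consequently
$$(n+1)F_{n+1}-F_n=\sum_{M\in\Lambda_{n+2}}\eta(M)\frac{A(M)}{M!},\tag{2.3}$$
where
$$\eta(M)=(\alpha+\beta+\gamma-1)\,\kappa(M)-\sum_{s:\,M-e_s\in\Lambda_{n+1}}M_s\,\kappa(M-e_s).$$

The term with $s=2$ is $\omega(\alpha)\beta(\beta-\gamma-1)$. The term with $s=3$ is $\omega(\alpha)\gamma(\beta-\gamma+1-\frac\alpha2\mathbf 1_{\alpha=\beta+1})$. Each of these expressions vanishes when the corresponding $M-e_s$ lies outside $\Lambda_{n+1}$. The term with $s=1$ is present exactly when $\alpha\geqslant\beta+2$. Using
$$(\alpha+\beta+\gamma-1)(\beta-\gamma)-\beta(\beta-\gamma-1)-\gamma(\beta-\gamma+1)=\alpha(\beta-\gamma),$$
we obtain
$$\eta(M)=\begin{cases}\alpha(\beta-\gamma)\{\omega(\alpha)-\omega(\alpha-1)\}+\binom\alpha2\,\omega(\alpha-1)\mathbf 1_{\alpha=\beta+2}&\text{if }\alpha\geqslant\beta+2,\\[2pt]-\alpha\gamma\,\omega(\alpha)&\text{if }\alpha=\beta+1.\end{cases}$$

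**Step 4: pairing.** A term of (2.3) can be negative only if $M=(\beta+1,\beta,\gamma)$ with $\gamma\geqslant1$. Pair this $M$ with $(\beta+2,\beta,\gamma-1)\in\Lambda_{n+2}$. The pairs are disjoint. Since $\omega$ is non-decreasing, each pair contributes at least
$$\frac{\omega(\beta+1)}{2\,\beta!\,\beta!\,(\gamma-1)!}\big\{A(\beta+2,\beta,\gamma-1)-2A(\beta+1,\beta,\gamma)\big\}.$$
Expanding both determinants along the last column, the expression in braces equals $b_1z_1+b_2z_2+b_3z_3$, where
$$b_3=(y_1y_2)^\beta y_3^{\gamma-1},\qquad z_3=(y_1-y_2)(y_1+y_2-2y_3),$$
and the other $b_r,z_r$ are obtained by permuting the indices cyclically. We have
$$z_1+z_2+z_3=0,\qquad z_3\geqslant0\geqslant z_1,\qquad b_3\geqslant b_2\geqslant b_1,$$
the last because $\beta>\gamma-1$. The expression therefore equals $(b_3-b_2)z_3+(b_1-b_2)z_1\geqslant0$. This proves (2.2).

Thus $n!F_n$ is non-decreasing in $n$. As $F_0=0$, we get $P_n(y)\geqslant0$ under every conditioning, and so $Q\geqslant0$.

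Finally, let $m\geqslant3$. The event $N_1+N_2+N_3=m$ has positive probability, and on it $\omega\equiv1$. On this event $m!P_m(y)\geqslant3!F_3=A(3,1,0)>0$. Hence $Q>0$. ∎

## 3. Proof of Theorem 1.2

### 3.1. The ranking freezes and has no valley

Write $a_t(i)=p_i\pi_t(i)$. All children of a vertex fail with probability at least $(1-\max_ip_i)^m$, so $\pi_t(i)\geqslant\varepsilon$ for all $i$ and all $t\geqslant1$. In this subsection all times are at least $1$.

If $p_i>p_j$ and $\pi_t(i)\geqslant\pi_t(j)$, then $a_t(i)>a_t(j)$. By Theorem 1.1(2) and induction,
$$p_i>p_j\ \text{ and }\ \pi_t(i)\geqslant\pi_t(j)\quad\Longrightarrow\quad\pi_s(i)>\pi_s(j)\ \text{ for all }s>t.\tag{3.1}$$
So each pair is tied at most once and changes order at most once. In particular, $\pi_t$ eventually has a constant ranking.

Call $(i,j,l)$ a *valley at time $t$* if
$$\pi_t(i)>\pi_t(j)>\pi_t(l)\qquad\text{and}\qquad p_j<\min\{p_i,p_l\}.$$
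A ranking is single-peaked exactly when it contains no valley. By (3.1), the times at which a given triple is a valley form an interval. On this interval define
$$R_t=\frac{\pi_t(j)-\pi_t(l)}{\pi_t(i)-\pi_t(j)}.$$

Suppose that both $t$ and $t+1$ lie in the interval. Theorem 1.1(2) gives $a_t(i)>a_t(j)>a_t(l)$. By (1.1), and then $p_j<\min\{p_i,p_l\}$,
$$R_{t+1}\leqslant\frac{p_j\pi_t(j)-p_l\pi_t(l)}{p_i\pi_t(i)-p_j\pi_t(j)}\leqslant\frac{p_j\{\pi_t(j)-\pi_t(l)\}}{p_i\{\pi_t(i)-\pi_t(j)\}}\leqslant e^{-\delta}R_t.\tag{3.2}$$
The first denominator is at least $(p_i-p_j)\pi_t(i)\geqslant\delta\varepsilon$. Also, $a_t(j)>a_t(l)$ forces $\pi_t(j)-\pi_t(l)\geqslant(p_l-p_j)\pi_t(l)\geqslant\delta\varepsilon$. Hence
$$R_{t+1}\leqslant\frac1{\delta\varepsilon}\qquad\text{and}\qquad R_t\geqslant\delta\varepsilon.\tag{3.3}$$

If the interval contains $t,\dots,t+n$ with $n\geqslant2$, then (3.2) and (3.3) yield
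$$\delta\varepsilon\leqslant R_{t+n-1}\leqslant e^{-\delta(n-2)}R_{t+1}\leqslant\frac{e^{-\delta(n-2)}}{\delta\varepsilon}.$$
The interval therefore has at most $3+2H$ elements, where $H=\delta^{-1}\log(1/(\delta\varepsilon))>1$. In particular, the eventual ranking has no valley. The number of times at which there is a tie or a valley is at most
$$\binom k2+2\binom k3(3+2H)\leqslant2k^3H.\qquad∎$$

### 3.2. Two boundary cases

**Remark 3.1.** Theorem 1.3(2) needs $m\geqslant3$. For $m=2$ we have $G_i(a)=a_0^2/k+(1+a_0)a_i$, so $G_i/G_j\leqslant a_i/a_j$ whenever $a_i\geqslant a_j>0$. While a worse technology $i$ stays ahead of a better one $j$, the ratio $\pi_t(i)/\pi_t(j)$ is thus multiplied by at most $p_i/p_j$ at each step. The eventual ranking is always the order of merit.

**Remark 3.2.** Theorem 1.2 needs $\max_ip_i<1$. Take $m=k=3$ and $(p_1,p_2,p_3)=(1,\,0.99,\,0.995)$. Direct computation gives
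$$G_i(a)=\frac{a_0^3}{3}+ba_i+(1-a_0)a_i^2,\qquad b=1+a_0+a_0^2-a_1^2-a_2^2-a_3^2.$$
Suppose that $x_1>1/2$ and $x_2>2x_3$, and put $a_i=p_ix_i$. Then $g_1(x)\geqslant3x_1^2-2x_1^3>1/2$. Also $a_0\leqslant0.015x_2$ and $0\leqslant b\leqslant4x_2$, whence
$$g_2(x)-2g_3(x)\geqslant-\frac{a_0^3}{3}-0.04x_2^2+0.47x_2^2>0.$$
Both conditions are preserved, so the valley $(1,2,3)$ lasts for ever.

## 4. Proof of Theorem 1.3

For a non-empty $S\subseteq[k]$, let $\sigma_S$ be the ranking that lists $S$ in increasing order of $p_i$, followed by the remaining technologies in decreasing order. Every single-peaked ranking equals $\sigma_S$ for some $S$ containing the best technology.

### 4.1. The regime of large $m$

Fix $S$ containing the best technology. Let $y^*$ be the probability vector on $S$ with $y_i^*$ proportional to $1/p_i$. For $\theta>0$, put
$$Y=\Big\{y\in\mathbb R^S:\ \sum_{i\in S}y_i=1,\ y_i\geqslant y_i^*-\theta\text{ for all }i\Big\},\qquad Z=[0,\theta]^{[k]\setminus S}.$$
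To $(y,z)\in Y\times Z$ associate the vector $x$ with $x_j=z_j$ for $j\notin S$ and $x_i=(1-\sum_jz_j)y_i$ for $i\in S$. Fix $\theta$ so small that, throughout $Y\times Z$, the vector $y$ is strictly ordered like $y^*$, we have $\sum_jz_j\leqslant1/2$, and $p_ix_i>2\theta$ for $i\in S$. For $i\in S$, let $\hat g_i=g_i(x)/\sum_{r\in S}g_r(x)$.

By Chebyshev's inequality,
$$G_j(a)\leqslant\mathbf P[N_j\geqslant N_i]\leqslant\frac1{m(a_i-a_j)^2}\qquad\text{whenever }a_i>a_j.$$
For all large $m$, the following two statements therefore hold throughout $Y\times Z$.

- If $j\notin S$, then $g_j(x)\leqslant\theta$.
- If $i\in S$ and $y_i\leqslant y_i^*-\theta/2$, then $\hat g_i<y_i$. Indeed, some $r\in S$ has $y_r\geqslant y_r^*$, so that $p_rx_r-p_ix_i\geqslant p_i\theta/4$.

Hence the continuous map
$$(y,z)\longmapsto\Big(y+\frac\theta2(y-\hat g),\ (g_j(x))_{j\notin S}\Big)$$
sends the compact convex set $Y\times Z$ into itself. By Brouwer's theorem it has a fixed point, and the associated $x$ satisfies $g(x)=x$.

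The largest coordinates of $x$ are those in $S$, listed in increasing order of $p_i$ and ending with the best technology. Theorem 1.2, applied with $\pi_0=x$, shows that the other technologies follow in decreasing order. So $x$ has ranking $\sigma_S$.

### 4.2. A lemma on equal success probabilities

The next lemma is needed for the second regime, and again in §5. For $x\in\Delta$, let $N^{(n)}$ be the count vector of $n$ independent draws from $x$. Write $T_n=T(N^{(n)})$ and
$$c^{(n)}_{ij}(x)=\mathbf E\big[\mathbf 1_{i,j\in T_n}/|T_n|\big]\qquad(i\ne j).$$

**Lemma 4.1.** *Let $k\geqslant2$, let all $p_i$ equal $p\in[0,1]$, and let $K\sim\text{Binomial}(m,p)$. Then $g(x^{\{i\}}(u))=x^{\{i\}}(h(u))$, where $h(u)=u\,\Gamma(u,p)$ and*
$$\Gamma(u,p)=k\sum_{n=0}^{m-1}\mathbf P[K>n]\;c^{(n)}_{12}\big(x^{\{1\}}(u)\big).\tag{4.1}$$
*On vectors with coordinate sum zero, the derivative of $g$ at $\bar x$ is $\Gamma(0,p)$ times the identity. If $m\geqslant3$, then $\Gamma(0,1)\geqslant1+1/k$.*

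*Proof.* Make the draws one at a time. Let $I_0$ be uniform on $[k]$ and independent of the draws. For $n\geqslant1$, let $I_n$ be the element of $T_n$ that was the first to reach the current maximal count. Given $N^{(n)}$, all orders of the draws are equally likely, so $I_n$ is uniform on $T_n$.

If draw $n+1$ belongs to $T_n$, then it becomes $I_{n+1}$. Otherwise $I_{n+1}=I_n$. Thus
$$\mathbf P[I_{n+1}=i]-\mathbf P[I_n=i]=\sum_{j\ne i}c_{ij}^{(n)}(x)\,(x_i-x_j).\tag{4.2}$$
Taking $K$ independent of everything else, we have $g_i(x)=\mathbf P[I_K=i]$. At $x=x^{\{1\}}(u)$ and $i\ne1$, the right side of (4.2) is $-u\,c_{12}^{(n)}(x)$. Summing over $n$ gives $g_i(x)=(1-u\Gamma(u,p))/k$, which is the first assertion.

The second assertion follows because the vectors $e_i-\bar x$ span the space of vectors with sum zero. The last follows from
$$c_{12}^{(0)}=1/k,\qquad c_{12}^{(1)}=0,\qquad c_{12}^{(2)}=x_1x_2.\tag{4.3}$$
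∎

### 4.3. The regime of success probabilities close to $1$

Fix $m\geqslant3$ and any non-empty $S\subseteq[k]$. We regard $g$ as a polynomial map of the hyperplane $\sum_ix_i=1$. There are polynomials $D_{ij}$ and $E_j$ such that
$$G_i-G_j=(a_i-a_j)D_{ij}(a),\qquad G_j=\frac{a_0^m}{k}+a_jE_j(a).\tag{4.4}$$
The first identity holds by symmetry. The second holds because a technology with no success is chosen only when all children fail.

When all $p_i=1$, the vector $\xi=\mathbf 1_S/|S|$ is a fixed point. We compute the derivative $J$ of $g$ there.

- For $j\notin S$, the number $\lambda=E_j(\xi)$ is the probability that $m-1$ uniform draws from $S$ are distinct. So $\lambda<1$, and (4.4) gives $(Jv)_j=\lambda v_j$.
- If $|S|\geqslant2$, Lemma 4.1 for $|S|$ technologies shows that $J$ multiplies vectors of sum zero supported on $S$ by a number $\mu>1$.

Hence every eigenvalue of $J$ is $\lambda$ or $\mu$. Differentiating (4.4) along $e_i-e_j$ also gives
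$$D_{ij}(\xi)=\mu\ \text{ for }i,j\in S,\qquad D_{ij}(\xi)=\lambda\ \text{ for }i,j\notin S.\tag{4.5}$$

By the implicit function theorem, $g$ has a fixed point $x$ near $\xi$ when all $p_i$ are near $1$. We check that $x\in\Delta$ when all $p_i<1$. Clearly $x_i>0$ for $i\in S$. For $j\notin S$, (4.4) gives $x_j=a_0^m/\{k(1-p_jE_j(a))\}$. Substituting this into $a_0=\sum_i(1-p_i)x_i$, we find
$$a_0\Big\{1-a_0^{m-1}\sum_{j\notin S}\frac{1-p_j}{k(1-p_jE_j(a))}\Big\}=\sum_{i\in S}(1-p_i)x_i>0.$$
The factor in braces is close to $1$. So $a_0>0$, and all coordinates of $x$ are positive.

By (3.1), these coordinates are distinct, and those in $S$ are the largest. Suppose that $x_i>x_j$. Then $D_{ij}(a)>0$ by Theorem 1.1(2), and
$$x_i-x_j=D_{ij}(a)\,(p_ix_i-p_jx_j).$$
It follows that $p_iD_{ij}(a)<1$ if $p_i>p_j$, and $p_iD_{ij}(a)>1$ if $p_i<p_j$. By (4.5) and continuity, the first case is impossible for $i,j\in S$, and the second is impossible for $i,j\notin S$. Thus $x$ has ranking $\sigma_S$. Since there are finitely many sets $S$, one $p_0$ serves for all of them.

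When $|S|=1$, the only eigenvalue of $J$ is $\lambda=0$, so $x$ is attracting for $p_0$ close enough to $1$. The rankings $\sigma_{\{i\}}$ are precisely the single-peaked rankings with the best technology first or second. ∎

## 5. Proof of Theorem 1.4

We first prove convergence by using (1.1) to reduce to one dimension. We then locate the two thresholds by means of Lemma 4.1. Finally, we compare arbitrary initial configurations with constant ones.

### 5.1. Proof of part (1)

The vector $\bar x$ is fixed, so let $\pi_0\ne\bar x$. Relabel so that $L=\{1,\dots,\ell\}$ and
$$\pi_0(1)=\dots=\pi_0(\ell)>\pi_0(\ell+1)\geqslant\dots\geqslant\pi_0(k).$$
By Theorem 1.1(2), all equalities and strict inequalities between coordinates persist.

We claim that $\pi_t(\ell+1)-\pi_t(k)\to0$. This is trivial if the difference is initially zero. Otherwise, consider
$$R(x)=\frac{x_{\ell+1}-x_k}{x_1-x_{\ell+1}}.$$
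By Theorem 1.1(3), $R(g(x))<R(x)$ whenever $x_1>x_{\ell+1}>x_k$. So $R(\pi_t)$ decreases to a limit $R_\infty$.

Suppose that a subsequential limit $y$ of $(\pi_t)$ had $y_{\ell+1}>y_k$. As $R(\pi_t)$ is bounded, we would also have $y_1>y_{\ell+1}$. Then $R$ would be continuous at $y$ and at $g(y)$, giving $R(g(y))=R_\infty=R(y)$. This contradiction proves the claim.

Put $u_t=1-k\pi_t(k)\in[0,1]$ and $h_L(u)=1-k\,g_k(x^L(u))$. The claim gives $\pi_t-x^L(u_t)\to0$, and hence
$$u_{t+1}-h_L(u_t)\to0.$$

The function $h_L$ is non-decreasing. To see this, note that increasing $u$ can be realized by switching some children from technologies outside $L$ to technologies in $L$. The quantity $\sum_{i\in L}w_i(N)=|T(N)\cap L|/|T(N)|$ cannot decrease under such a switch, and the technologies outside $L$ share the remaining probability equally. Also, $h_L$ is a polynomial with $h_L(1)=1-(1-p)^m<1$, so it has finitely many fixed points.

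If $\liminf u_t<\limsup u_t$, choose $z$ strictly between them with $h_L(z)\ne z$. If $h_L(z)>z$, then for all large $t$ the inequality $u_t\geqslant z$ implies $u_{t+1}\geqslant z$. This contradicts the choice of $z$. The case $h_L(z)<z$ is symmetric. So $u_t$ converges to a fixed point $u<1$ of $h_L$, and $\pi_t\to x^L(u)$.

### 5.2. The thresholds, and proof of parts (3) and (4)

By (4.1) and (4.3), $\Gamma$ is continuous on $[0,1]^2$, strictly increasing in $p$, and zero at $p=0$. Moreover $\Gamma(0,1)>1$. So there are unique $p_*,p^*\in(0,1)$ with
$$\max_{0\leqslant u\leqslant1}\Gamma(u,p_*)=1,\qquad\Gamma(0,p^*)=1.\tag{5.1}$$

Under $x^{\{1\}}(u)$, the logarithmic derivative of $\mathbf P[N^{(n)}=N]$ at $u=0$ is $kN_1-n$. Consequently
$$\frac{d}{du}c_{12}^{(n)}\big(x^{\{1\}}(u)\big)\Big|_{u=0}=\mathbf E\Big[\frac{\mathbf 1_{1,2\in T_n}}{|T_n|}\big(kN_1^{(n)}-n\big)\Big].$$
This is non-negative, because a maximal count is at least $n/k$. For $n=2$ it equals $(k-2)/k^2$, which is positive because $k\geqslant3$. Hence $\partial_u\Gamma(0,p^*)>0$, so $\max_u\Gamma(u,p^*)>1$ and $p_*<p^*$.

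Let $u_*$ maximize $\Gamma(\cdot,p_*)$. Since $\Gamma(0,p_*)<1$, we have $u_*>0$. For $p\geqslant p_*$ we have $h(u_*)\geqslant u_*$. As $h=h_{\{1\}}$ is non-decreasing, its iterates satisfy $h^t(1)\geqslant u_*$ for all $t$. Together with part (1), this proves part (3).

By Lemma 4.1, the derivative of $g$ at $\bar x$ is the scalar $\Gamma(0,p)$. For $p<p^*$ it lies in $[0,1)$, so $\bar x$ is attracting. For $p>p^*$ we have $\|g(x)-\bar x\|>\|x-\bar x\|$ for all $x\ne\bar x$ near $\bar x$. An orbit can then converge to $\bar x$ only by reaching it exactly, which Theorem 1.1(2) rules out unless $\pi_0=\bar x$. This proves part (4).

### 5.3. Proof of part (2)

**Lemma 5.1.** *Let all $p_i$ equal $p$, and let $u\in[0,1]$. Suppose that the children of $v$ have independent states at time $t$, each taking every value with probability at least $(1-u)/k$. Then $C_{t+1}(v)$ takes every value with probability at least $(1-h(u))/k$.*

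*Proof.* By symmetry, it suffices to consider the value $k$. We may suppose that each child is, independently, *free* with probability $1-u$, in which case its state is uniform. Condition on which children are free, on which children succeed, and on the states of those that are not free.

The vector of successes is then $N+d$, where $N$ is multinomial with equal cell probabilities and $d\in\mathbb N_0^k$ is fixed. For i.i.d. children with law $x^{\{1\}}(u)$, the same construction has $|d|e_1$ in place of $d$, where $|d|=\sum_id_i$. In that case the value $k$ is chosen with probability exactly $(1-h(u))/k$. So it is enough to prove
$$\mathbf E\,[w_k(N+d)]\geqslant\mathbf E\,[w_k(N+|d|e_1)].\tag{5.2}$$

Moving $d_k$ to coordinate $1$ cannot increase $w_k$. Next let $1<j<k$, and condition on $N_1+N_j$ and on the other coordinates of $N$. Then
$$w_k(N+d)=\varphi(|U+d_1-d_j|),$$
where $U=N_1-N_j$ is a sum of independent fair signs, and $\varphi$ depends on $d_1,d_j$ only through their sum.

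The function $\varphi$ is non-increasing. Indeed, widening the gap by $2$ raises the larger of the two counts by $1$. If $k$ is maximal afterwards, then it was maximal before, while neither $1$ nor $j$ was.

The law of $U$ is symmetric and unimodal on a lattice of span $2$. The numbers $|d_1-d_j|\leqslant d_1+d_j$ have the same parity. Hence $|U+d_1+d_j|$ stochastically dominates $|U+d_1-d_j|$. So moving $d_j$ to coordinate $1$ does not increase the expectation of $w_k$. Doing this for each $j$ proves (5.2). ∎

Start from any deterministic configuration. At each time $t$ the states $C_t(v)$ are independent, as in §2.1. By Lemma 5.1 and induction from $u=1$, each of them takes every value with probability at least $(1-h^t(1))/k$. If $p<p_*$, then
$$h^t(1)\leqslant\Big(\max_u\Gamma(u,p)\Big)^t\to0.$$
All finite-dimensional marginals therefore converge to those of the uniform product measure, uniformly in the initial configuration. Averaging over that configuration proves part (2). ∎

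### 5.4. The thresholds when $m=3$

Let $x_1\in[1/k,1]$ be the first coordinate of $x^{\{1\}}(u)$. By (4.1) and (4.3),
$$\Gamma(u,p)=1-(1-p)^3+\frac k{k-1}\,p^3x_1(1-x_1).$$
The maximum is attained at $x_1=1/2$, while $u=0$ corresponds to $x_1=1/k$. Therefore
$$p_*=\frac1{1+\big(\frac k{4(k-1)}\big)^{1/3}},\qquad p^*=\frac1{1+k^{-1/3}}.$$
At $p_*$, the limiting share of an initial monopolist jumps from $1/k$ to exactly $1/2$. For $k=2$, both expressions equal $1/(1+2^{-1/3})\approx0.557507$, the threshold computed in [13]. As $k\to\infty$, they tend to $1/(1+4^{-1/3})\approx0.6135$ and to $1$ respectively.
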